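# A DIRECT PROOF OF THE SLOPE ESTIMATES FOR GLOBAL ERROR BOUNDS OF A VECTOR-VALUED MAP

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of Ha's two-sided estimate of the global error bounds of a vector-valued map by its lower and upper slopes. The map is proper, is defined on a complete metric space and has closed lower level sets, and the ordering cone has nonempty interior. The lower estimate and the nonemptiness of the level set come from a single Cauchy sequence, along which the level moves on a fixed line segment. No result on scalar error bounds or on the signed distance function is needed. We also recover Ha's representations of the two slopes.

*Key words and phrases.* Vector-valued map, slope, error bound.

## 1. Introduction

The strong slope of De Giorgi, Marino and Tosques [4] measures how fast a scalar function can decrease near a point. Azé and Corvellec [1] used it to characterize global error bounds of lower semicontinuous functions on complete metric spaces. For a map $f$ with values in a normed space ordered by a cone $K$, Bednarczuk and Kruger [2] defined a lower slope ${}^-|\nabla f|$ and an upper slope ${}^+|\nabla f|$ and applied them to local error bounds.

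Ha expressed these slopes through distance functions [6, Theorems 3.1 and 3.2] and used the expressions to estimate the global error bound $\sigma_\gamma$ at the level $\gamma$. For a proper map with closed lower level sets on a complete metric space, and a cone with nonempty interior, [6, Theorem 4.1] states that

$$\inf_{\gamma\not\le\alpha}\ \inf_{x\notin[f\le\gamma]}{}^-|\nabla f|(x)\ \le\ \inf_{\gamma\not\le\alpha}\sigma_\gamma\ \le\ \inf_{x\notin[f\le\alpha]}{}^+|\nabla f|(x) \tag{1}$$

for every level $\alpha$. This is the theorem we reprove. Our comments refer to the preprint [6]; we have not had access to the later article [7]. Related error bounds for cone inclusions are due to Uderzo [10].

The substantial part of (1) is the first inequality. In [6] it is reduced to the scalar case by composing $f-\gamma$ with the signed distance function $\Delta_{-K}$. That reduction uses:

- the subadditivity of $\Delta_{-K}$ and the lower semicontinuity of the composition;
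- a comparison between the lower slope of $f$ and the strong slope of the composition;
- a separate nonemptiness statement, which rests on a result of [1];
- a slope form of Ekeland's principle.

Our proof dispenses with these steps. We fix a unit vector $u$, not necessarily in $K$, with $f(x_0)\le\gamma+t_0u$, and decrease $t$ in the inequality $f(x)\le\gamma+tu$. The lower slope gives descent in all unit directions of the range space at once, and hence in the direction $u$. So $t$ can be decreased until $x$ reaches the level set. This argument needs only closed level sets, as the theorem assumes. The semicontinuity used in [6] does not follow from that assumption (Example 4.1).

Several ideas are borrowed. The rule for choosing our sequence is the usual one from the proofs of the Brézis–Browder and Ekeland principles [3, 5]. Descent on pairs consisting of a point and a value is familiar from Ioffe's regularity criterion [8, Theorem 3.1]. Our passage to the limit is the standard argument that closed level sets give a closed epigraph when $\operatorname{int}K\neq\emptyset$; see [9, Chapter 1]. For the second inequality of (1), which is already elementary, we follow the argument of [6]. No result of these works is used without proof.

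Section 2 contains two identities for distance functions. In Section 3 we read off the representations of the slopes, and in Section 4 we prove (1).

*Notations.* Throughout, $(X,d)$ is a metric space, $Y\ne\{0\}$ is a normed space with closed unit ball $\mathbb B$, and $K\subset Y$ is a closed pointed convex cone. We assume $\operatorname{int}K\ne\emptyset$, as [6] does for all statements involving the lower slope. The relation $y\le y'$ means $y'-y\in K$. The map $f:X\to Y\cup\{+\infty\}$ is proper, that is, $\operatorname{dom}f:=f^{-1}(Y)\ne\emptyset$. For $\gamma\in Y$ we put $[f\le\gamma]:=\{x\in\operatorname{dom}f\mid f(x)\le\gamma\}$, and we call $f$ *$K$-level closed* if all these sets are closed. We use the conventions $\sup\emptyset=0$ and $\inf\emptyset=+\infty$.

## 2. Scalarizing functions

In this section we identify the two quantities that enter the definitions of the slopes. For $y\in Y$, set

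$$p(y):=d(y;Y\setminus K),\qquad q(y):=d(y;-K)=\inf_{k\in K}\|y+k\|.$$

Both functions are positively homogeneous. Both are nondecreasing for $\le$, because subtracting an element of $K$ maps each of the sets $Y\setminus K$ and $-K$ into itself. By the definition of $p$,

$$\|b\|<p(y)\quad\Longrightarrow\quad b\le y. \tag{2}$$

A segment from a point of $K$ to a point of $Y\setminus K$ meets the boundary $\operatorname{bd}K$. Hence $p=d(\cdot\,;\operatorname{bd}K)$ on $K$, and

$$\mathring K:=\{k\in\operatorname{int}K\mid d(k;\operatorname{bd}K)=1\}=\{y\in Y\mid p(y)=1\}.$$

**Proposition 2.1.** *For every $y\in Y$,*

$$\sup\{r>0\mid y\in K+r\mathring K\}=p(y),\qquad \inf\{r>0\mid -y\in K+r\mathbb B\}=q(y).$$

*Proof.* If $y\in K+r\mathring K$, then $r\le p(y)$ by monotonicity. If $p(y)>0$, the value $r=p(y)$ occurs, since $y/p(y)\in\mathring K$. This proves the first identity. The second holds because $-y\in K+r\mathbb B$ means that $\|y+k\|\le r$ for some $k\in K$. □

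## 3. Slopes of a vector-valued map

We now recall the slopes and express them through $p$ and $q$. Upper limits as $x'\to x$ are taken over $x'\in\operatorname{dom}f\setminus\{x\}$, and are $0$ if $x$ is isolated in $\operatorname{dom}f$. We write

$$D(x,x'):=\frac{f(x)-f(x')}{d(x;x')}.$$

**Definition 3.1** ([2]). *The lower and upper slopes of $f$ at $x\in\operatorname{dom}f$ are*

$$\begin{aligned}{}^-|\nabla f|(x)&:=\limsup_{x'\to x}\ \sup\{r>0\mid D(x,x')\in K+r\mathring K\},\\ {}^+|\nabla f|(x)&:=\limsup_{x'\to x}\ \inf\{r>0\mid -D(x,x')\in K+r\mathbb B\}.\end{aligned}$$

As in the scalar case, both slopes are $+\infty$ outside $\operatorname{dom}f$. For $x\in\operatorname{dom}f$, Proposition 2.1 gives

$${}^-|\nabla f|(x)=\limsup_{x'\to x}p(D(x,x')),\qquad {}^+|\nabla f|(x)=\limsup_{x'\to x}q(D(x,x')). \tag{3}$$

Formula (3) is all that Section 4 needs from this section. It also yields the representations of [6] in their original form, which involves the signed distance function

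$$\Delta_{-K}(y):=d(y;-K)-d(y;Y\setminus(-K))=q(y)-p(-y).$$

A point $x\in\operatorname{dom}f$ is a *local Pareto minimum* if $f(x')\le f(x)$ implies $f(x')=f(x)$ for all $x'$ near $x$. It is a *local strong Pareto minimum* if $f(x)\le f(x')$ for all $x'\in\operatorname{dom}f$ near $x$.

**Theorem 3.1** ([6, Theorems 3.1 and 3.2]). *Let $x\in\operatorname{dom}f$.*

(i) *If $x$ is a local Pareto minimum, then ${}^-|\nabla f|(x)=0$. Otherwise,*

$${}^-|\nabla f|(x)=\limsup_{x'\to x,\ f(x')\le f(x)}\frac{p(f(x)-f(x'))}{d(x;x')}=\limsup_{x'\to x}\frac{-\Delta_{-K}(f(x')-f(x))}{d(x;x')}.$$

(ii) *If $x$ is a local strong Pareto minimum, then ${}^+|\nabla f|(x)=0$. Otherwise,*

$${}^+|\nabla f|(x)=\limsup_{x'\to x,\ f(x)\not\le f(x')}\frac{q(f(x)-f(x'))}{d(x;x')}=\limsup_{x'\to x}\frac{\Delta_{-K}(f(x)-f(x'))}{d(x;x')}.$$

*Proof.* We use (3) and write $y=D(x,x')$.

(i) At a local Pareto minimum, $y\notin K\setminus\{0\}$ for $x'$ near $x$, so $p(y)=0$. Otherwise the points $x'$ with $y\in K$ accumulate at $x$. At these points $-\Delta_{-K}(-y)=p(y)\ge0$. At the other points $-\Delta_{-K}(-y)\le0=p(y)$, so they affect neither upper limit.

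(ii) At a local strong Pareto minimum, $q(y)=0$ for $x'$ near $x$. Otherwise the points $x'$ with $y\notin-K$ accumulate at $x$. At these points $\Delta_{-K}(y)=q(y)\ge0$, and at the others $\Delta_{-K}(y)\le0=q(y)$. We conclude as in (i). □

## 4. Slopes and global error bounds of lower level sets

In this section we prove (1) and then comment on its hypotheses.

**Definition 4.1** ([6]). *For $\gamma\in Y$ with $[f\le\gamma]\ne\emptyset$, let $\sigma_\gamma\in[0,+\infty]$ be the supremum of the numbers $\sigma\ge0$ such that*

$$\sigma\, d(x;[f\le\gamma])\le q(f(x)-\gamma)\quad\text{for all }x\in\operatorname{dom}f.$$

*If $[f\le\gamma]=\emptyset$, set $\sigma_\gamma:=0$.*

**Theorem 4.1.** *Let $X$ be complete and let $f$ be $K$-level closed. Then:*

(i) *$\displaystyle\inf_{x\notin[f\le\gamma]}{}^-|\nabla f|(x)\le\sigma_\gamma$ for every $\gamma\in Y$;*

(ii) *$\displaystyle\inf_{\gamma\not\le\alpha}\sigma_\gamma\le{}^+|\nabla f|(x)$ for every $\alpha\in Y$ and every $x\notin[f\le\alpha]$.*

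*Consequently, (1) holds for every $\alpha\in Y$.*

*Proof.* (i) We may assume that the infimum is positive. Let $m>0$ be smaller than it. Fix $x_0\in\operatorname{dom}f$ and $k_0\in K$, and write

$$f(x_0)-\gamma+k_0=t_0u,\qquad t_0\ge0,\quad\|u\|=1.$$

It suffices to find $z\in[f\le\gamma]$ with $m\,d(x_0;z)\le t_0$. Indeed, the level set is then nonempty, and taking the infimum over $k_0$ gives $m\,d(x_0;[f\le\gamma])\le q(f(x_0)-\gamma)$. Thus $\sigma_\gamma\ge m$.

Consider the set

$$E:=\{(x,t)\in\operatorname{dom}f\times[0,+\infty)\mid f(x)\le\gamma+tu\},$$

which contains $(x_0,t_0)$. Write $(x',t')\preceq(x,t)$ if $m\,d(x;x')\le t-t'$. This relation is reflexive and transitive. Given $(x_n,t_n)\in E$, choose $(x_{n+1},t_{n+1})\preceq(x_n,t_n)$ in $E$ with

$$t_{n+1}\le 2^{-n}+\inf\{t\mid (x,t)\in E,\ (x,t)\preceq(x_n,t_n)\}. \tag{4}$$

Then $m\,d(x_n;x_j)\le t_n-t_j$ for $j\ge n$. Hence $t_n$ decreases to some $\tau\ge0$, the sequence $(x_n)$ is Cauchy, and its limit $z$ satisfies $(z,\tau)\preceq(x_n,t_n)$ for all $n$. In particular, $m\,d(x_0;z)\le t_0$.

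For each $k\in\operatorname{int}K$ and all large $n$,

$$f(x_n)\le\gamma+t_nu\le\gamma+\tau u+k.$$

Since the level sets are closed, $f(z)\le\gamma+\tau u+k$. Letting $k\to0$ and using the closedness of $K$, we get $f(z)\le\gamma+\tau u$.

Suppose that $z\notin[f\le\gamma]$. Then $\tau>0$ and ${}^-|\nabla f|(z)>m$. By (3) there is $z'\in\operatorname{dom}f$ such that $\delta:=m\,d(z;z')$ satisfies

$$0<\delta\le\tau\qquad\text{and}\qquad\delta<p(f(z)-f(z')).$$

Applying (2) with $b=\delta u$, we obtain

$$f(z')\le f(z)-\delta u\le\gamma+(\tau-\delta)u.$$

So $(z',\tau-\delta)\in E$, and $(z',\tau-\delta)\preceq(z,\tau)\preceq(x_n,t_n)$ for all $n$. Now (4) gives $\tau\le t_{n+1}\le2^{-n}+\tau-\delta$ for all $n$, which is impossible. Therefore $z\in[f\le\gamma]$.

(ii) We may assume that $x\in\operatorname{dom}f$ and that the infimum is positive. Let $s>0$ be smaller than it. Choose $v\in Y$ with $q(v)=1$ and put $\gamma_t:=f(x)-tv$. Since $\alpha-K$ is closed and does not contain $f(x)$, we have $\gamma_t\not\le\alpha$, and hence $\sigma_{\gamma_t}>s$, for all small $t>0$. As $q(f(x)-\gamma_t)=t$, there is $x_t\in[f\le\gamma_t]$ with $s\,d(x;x_t)<t$. Since $tv\le f(x)-f(x_t)$, the monotonicity of $q$ yields

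$$s\,d(x;x_t)<t\le q(f(x)-f(x_t)).$$

Thus $x_t\ne x$ and $x_t\to x$ as $t\to0$, and (3) gives ${}^+|\nabla f|(x)\ge s$.

Finally, (1) follows by taking the infimum over $\gamma\not\le\alpha$ in (i) and over $x\notin[f\le\alpha]$ in (ii). □

**Remark 4.1.** (a) Assertion (i) contains [6, Proposition 4.1]: if the infimum in (i) is positive, then $[f\le\gamma]\ne\emptyset$.

(b) By (i) and (ii), the estimate (1) remains true when $\gamma$ ranges over any subset of $Y$ containing $\{\gamma\mid\gamma\not\le\alpha\}$. This covers the variant in which $\gamma=\alpha$ is allowed, which is used in [6, Section 5].

The proof in [6] applies Ekeland's principle to the function $\max\{\Delta_{-K}(f(\cdot)-\gamma),0\}=q(f(\cdot)-\gamma)$. Under the hypotheses of Theorem 4.1, this function need not be lower semicontinuous.

**Example 4.1.** Let $Y$ be the Banach space of convergent real sequences with the norm $\|y\|=\sup_i|y_i|+|\lim_iy_i|$, and let $K$ be the cone of nonnegative sequences. Put $\mathbf e=(1,1,\dots)$, and let $\mathbf e^{(n)}$ consist of $n$ ones followed by zeros. Then $\mathbf e+\mathbb B\subset K$, and $q(y)=\|y\|$ for $y\in K$. On the closed set $X=(\{0\}\cup\{1/n\mid n\ge1\})\times\mathbb R\subset\mathbb R^2$, define

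$$f(1/n,s)=\mathbf e^{(n)}+s\mathbf e,\qquad f(0,s)=\mathbf e+s\mathbf e.$$

Each coordinate of $f$ is continuous, so $f$ is $K$-level closed. However, $q(f(1/n,0))=1$ and $q(f(0,0))=2$, so $q\circ f$ is not lower semicontinuous.

Theorem 4.1 still applies. Since $f(w,s)-f(w,s-\delta)=\delta\mathbf e$, the lower slope is everywhere at least $p(\mathbf e)\ge1$. Hence $\sigma_\gamma\ge1$ for every $\gamma\in Y$.
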